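# Exponential worst-case sensitivity of statistically optimal reweighting of state-discretized trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the discrete transition-based reweighting analysis method (dTRAM) can amplify errors in its bias factors. We consider equilibrium data of unlimited length on $n\ge3$ bins, with transition matrices from a class that contains all lazy reversible chains and independent sampling. If the bias energy differences in $K$ thermodynamic states are correct to within $\varepsilon$, the weighted histogram analysis method (WHAM) errs by at most $\min(K,n-1)\varepsilon$. For dTRAM, the worst-case first-order amplification lies between $2^{n-1}-2$ and $2^n-2$. Its worst-case error is at most $2^{n+1}\varepsilon$ for $\varepsilon\le2^{-n}/50$, and is infinite for $\varepsilon\ge8\cdot2^{-n}$, already with $K=2$. For Markov chain data, every smooth, asymptotically correct function of the counts with optimal variance has the same first-order amplification as dTRAM. If the variance may exceed the optimum by a factor $1+\delta$, the smallest worst-case amplification among such estimators is $n\cdot\min(1/\delta,2^n)^{\Theta(1)}$, up to constant factors. The unfavorable examples have widely varying bin populations.

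## I. Introduction

Free energy differences in systems with rare events are usually computed by simulating several thermodynamic states and reweighting the results. WHAM [2] does this with histograms. Wu, Mey, Rosta and Noé [1] introduced dTRAM, which maximizes a joint likelihood of transition counts formulated in Ref. [3]. It contains WHAM and the reversible Markov state model (MSM) estimator as special cases. Its successors include the binless TRAM estimator [4] and DHAMed [5]; see Ref. [6] for a review.

dTRAM needs one bias factor for each bin and thermodynamic state. These factors are rarely exact, since the bias potential varies inside a bin. Ref. [1] suggests that dTRAM should do at least as well as WHAM, and reports a smaller discretization error for an ion channel. This raises the question of whether statistical optimality can be combined with a stability guarantee comparable to that of WHAM.

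Earlier work does not settle it. Consistency and asymptotic normality are known when the bias factors are exact [3]. More recent error analyses concern MBAR [7,8] and umbrella sampling [9]. For a single Markov chain, relative errors in the transition probabilities are amplified at most linearly in $n$ [10,11]. Weighted least squares admits bounds that are uniform over diagonal or diagonally dominant weights [12], but the weights arising in dTRAM need not have this form. For a given model, the best compromise between variance and first-order bias solves a convex program [13,14]. We use that formulation, but know of no previous bounds on its worst-case value for this problem.

Here we show that the worst-case amplification of dTRAM is exponential in $n$, although both of its special cases are stable. We find its growth rate exactly, and locate within a constant factor the error level at which the worst-case error becomes infinite. We then show that no smooth estimator with optimal variance improves the first-order behavior, whereas any fixed sacrifice of variance restores a bound linear in $n$.

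## II. Sensitivity of discrete TRAM

### A. Data and error model

Thermodynamic state $k$ samples a window $S_k\subseteq\{1,\dots,n\}$ with probabilities proportional to $\gamma_i^{(k)}\pi_i$. A *system* is a collection of expected equilibrium count matrices $c^{(k)}$. These are symmetric, with row sums and transition matrices

$$N_i^{(k)}=\sum_jc_{ij}^{(k)}\propto\gamma_i^{(k)}\pi_i,\qquad P_k=\big(c_{ij}^{(k)}/N_i^{(k)}\big).$$

We assume that each $P_k$ is irreducible on $S_k$ with positive diagonal, and that the windows connect all bins.

Write $\operatorname{osc}f=\max f-\min f$. An estimator is supplied with the factors $\tilde\gamma_i^{(k)}=\gamma_i^{(k)}\exp\xi_i^{(k)}$, where $\operatorname{osc}\xi^{(k)}\le\varepsilon$. For its output $\hat\pi$, put

$$u_i=\ln(\hat\pi_i/\pi_i),\qquad r^{(k)}=u+\xi^{(k)}.$$

The *error* is $\operatorname{osc}u$, the largest error in a free energy difference, in units of $k_BT$. Since we use expected counts, this is the error that remains after infinitely long simulations.

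Let $\kappa$ be a number such that

$$\operatorname{osc}\big((I-P_k)f\big)\le\kappa\operatorname{osc}f\quad\text{for all }f\text{ and }k.\tag{1}$$

We call a system *admissible* if $\kappa=1$ is allowed. This includes independent sampling and all lazy chains, meaning those with $p_{ii}\ge1/2$. Applying (1) to eigenvectors shows that admissible matrices have no negative eigenvalues.

### B. Self-consistent equations for the error

dTRAM maximizes $\prod_{k,i,j}(p_{ij}^{(k)})^{c_{ij}^{(k)}}$ over $\hat\pi$ and over transition matrices in detailed balance with $\tilde\gamma_i^{(k)}\hat\pi_i$. In Appendix A.1 we show that $u$ is, up to a constant, the unique vector for which there are vectors $y^{(k)}$ with

$$N_i^{(k)}\chi\big(y_i^{(k)}-r_i^{(k)}\big)=J_i^{(k)}:=\sum_jc_{ij}^{(k)}\varphi\big(y_i^{(k)}-y_j^{(k)}\big),\qquad\sum_kJ_i^{(k)}=0.\tag{2}$$

Here $\chi(x)=1-e^{-x}$ and $\varphi(x)=\tanh(x/2)$. The Lagrange multipliers of Ref. [1] are $v_i^{(k)}=N_i^{(k)}-J_i^{(k)}$.

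The first-order response to $\xi$ solves (2) with $\chi(x)=x$ and $\varphi(x)=x/2$. Define

$$D_k=\operatorname{diag}(N^{(k)}),\quad L_k=\tfrac12(I-P_k),\quad\Delta_k=D_kL_k,\quad H_k=\Delta_k(I-L_k)^{-1}.$$

Eliminating $y$ from the linear equations gives

$$\sum_kH_k\big(u+\xi^{(k)}\big)=0.\tag{3}$$

The *amplification* for a pair of bins $a,b$ is the largest value of $|u_a-u_b|$ in (3) subject to $\operatorname{osc}\xi^{(k)}\le1$.

We also consider the *frozen estimator*, which fixes $v=N$. It sets $y=r$ and imposes only $\sum_kJ_i^{(k)}=0$. This is essentially the DHAMed equation [5].

### C. WHAM and reversible Markov models are stable

**Proposition 1.** For every system and every $\varepsilon$:

(a) The error of WHAM is at most $\min(K,n-1)\varepsilon$.

(b) The error of the frozen estimator is at most $(n-1)\varepsilon$.

(c) Suppose instead that the bias factors are exact and each count is multiplied by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Then WHAM errs by at most $2\min(K,n-1)\varepsilon$. For $K=1$, the reversible MSM estimator errs by at most $2n\varepsilon$.

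The proof is in Appendix A.2.

### D. Worst-case error of dTRAM

**Theorem 2.** Let $n\ge3$.

(a) Fix $\kappa\in(0,1]$ and put $\rho=2/(2-\kappa)$. The supremum $A_n$ of the amplification of dTRAM, over systems satisfying (1) and pairs of bins, obeys

$$\rho+\rho^2+\dots+\rho^{n-2}\le A_n\le\rho+\rho^2+\dots+\rho^{n-1}.$$

The lower bound holds with $K=2$. For admissible systems this reads $2^{n-1}-2\le A_n\le2^n-2$.

(b) If $\varepsilon\le2^{-n}/50$, the error of dTRAM on every admissible system is at most $2^{n+1}\varepsilon$.

(c) If $\varepsilon\ge8\cdot2^{-n}$, the error of dTRAM is unbounded over admissible systems with two thermodynamic states that both cover all bins. The same holds with exact bias factors when the counts are perturbed as in Proposition 1(c).

The upper bounds are proved in Appendix A.3, and the lower bounds in Appendix B.2. The theorem concerns count matrices, so the binned dynamics need not be Markovian.

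For example, take 13 bins and $\varepsilon=10^{-3}$. Either trajectory alone gives every free energy difference to within $0.001\,k_BT$, and WHAM applied to both is correct to $0.002\,k_BT$. The error of dTRAM can be arbitrarily large.

When the bias energies are constant inside each bin, TRAM reduces to dTRAM [4]. The statement about counts in (c) therefore applies to TRAM as well.

### E. Variance versus sensitivity

Now suppose that the data are independent stationary Markov trajectories, one per thermodynamic state, with expected counts $Mc^{(k)}$. Let $\hat c$ be the observed counts divided by $M$. We estimate $\ln(\pi_a/\pi_b)$ for fixed $a\ne b$. *Variance* means the variance of the normal limit of $\sqrt M$ times the estimation error, with exact bias factors.

A *smooth estimator* is a function $F(\hat c)$, which may depend on the supplied bias factors, with two properties:

- It is differentiable at $c$.
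- It returns $\ln(\pi'_a/\pi'_b)$ on all nearby symmetric counts with the same support and totals whose row sums are proportional to $\gamma_i^{(k)}\pi'_i$.

The second property is asymptotic correctness. The amplification of $F$ is its largest first-order change per unit $\varepsilon$ when the true bias factors deviate from the supplied ones.

A *split* is a family of zero-sum vectors $\ell^{(k)}$, supported on $S_k$, with $\sum_k\ell^{(k)}=\mathbf 1_a-\mathbf 1_b$. With $H_k^+$ the pseudoinverse, define

$$\sigma^2(\ell)=\sum_k\ell^{(k)}\cdot H_k^+\ell^{(k)},\qquad A(\ell)=\frac12\sum_k\|\ell^{(k)}\|_1,\qquad R=\min_\ell\sigma^2(\ell).$$

Let $A^*(n,\delta)$ be the least amplification attainable by a smooth estimator of variance at most $(1+\delta)R$, in the worst case over pairs $a,b$ and admissible systems with at most $n$ bins and any $K$.

**Theorem 3.** Consider admissible systems and Markov data as above.

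(a) The least variance of a smooth estimator is $R$, and dTRAM attains it. Every smooth estimator with variance $R$ has the same amplification as dTRAM.

(b) There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$ and $0\le\delta\le1$,

$$c_1\,n\,\min(1/\delta,2^n)^{1/31}\le A^*(n,\delta)\le c_2\,n\,\min(1/\delta,2^n)^{128}.$$

(c) The variance of the frozen estimator is at most $9R/8$.

The proofs are in Appendices A.4, A.5 and B.3. The two exponents in (b) do not match, and we have not tried to optimize them.

The best compromise is attained without knowing the $P_k$. Following Ref. [14], choose a budget $\bar A$ and minimize $\sigma^2(\ell)$, evaluated with the symmetrized observed counts, subject to $A(\ell)\le\bar A$. With the minimizer $\hat\ell$, report

$$F=\sum_{k,i}\hat\ell_i^{(k)}\ln\big(\hat N_i^{(k)}/\tilde\gamma_i^{(k)}\big).\tag{4}$$

Its systematic error is at most $\bar A\varepsilon$ for every $\varepsilon$, with no linearization.

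## III. Examples

### A. Three bins

We first illustrate the mechanism in a limiting case. One simulation samples bins 0 and 1, and is long enough to enforce $u_0=u_1=0$. A second samples the chain $0-1-2$. In it, bin 0 holds nearly all the population, bin 1 returns to bin 0 with probability $p$, and the only bias error is $\xi_1=\varepsilon$.

Bin 2 occurs only in the second simulation. Equation (2) then gives $y_0=0$ and $u_2=y_2=y_1$, where

$$1-e^{\varepsilon-u_2}=p\tanh(u_2/2).$$

For small $\varepsilon$, we obtain $u_2\approx2\varepsilon/(2-p)$. The disagreement about bin 1 lowers its Lagrange multiplier, which inflates the estimated probability of the exit to bin 2. For $\varepsilon=\ln2$, the factor $E=e^{u_2}$ satisfies $E(E-1)=2/(1-p)$, and diverges as $p\to1$.

The new error in bin 2 can now act as a disagreement in the other simulation. Alternating between the two simulations nearly doubles the error with each additional bin.

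### B. Rapid mixing and weak bias

Exponential amplification does not require slow dynamics or poor overlap. Take bins $0,\dots,m$ and two thermodynamic states, called even and odd. Bin 0 has count 1 in both. For $t\ge1$:

- In the state with the parity of $t$, bin $t$ has count $4\cdot36^{-t}$. It jumps to 0 with probability $31/80$ and to $t+1$ with probability $3/32$. For $t=m$ it only jumps to 0, with probability $2/5$.
- In the other state, bin $t$ has count $27\cdot36^{-t}$ and jumps to $t-1$ with probability $1/2$.

Jumps from 0 follow from detailed balance, and the remaining probability lies on the diagonal.

Both chains are lazy. From any bin, each is in bin 0 after two steps with probability above $1/6$. Their relative bias potential is at most $\ln(27/4)<2$ in magnitude. Nevertheless, Appendix B.3 shows that dTRAM has amplification at least $\frac34(9/8)^m$, while that of WHAM is at most 2.

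## IV. Conclusions

The stability of WHAM and reversible MSMs does not extend to their common maximum-likelihood generalization. Among smooth estimators, exponential worst-case sensitivity is a necessary cost of exactly optimal variance. Freezing the multipliers removes it on admissible equilibrium data and adds at most 12.5% to the variance. Estimator (4) allows any smaller positive sacrifice.

These worst-case results are consistent with the favorable numerical findings of Ref. [1]. Large amplification requires a free energy difference that is expensive to sample: by (10) below, the first-order systematic error is at most $\varepsilon\sqrt{\mathcal N}/2$ standard deviations, where $\mathcal N$ is the total number of transitions. Theorem 3 does not cover procedures that switch estimators after a test whose threshold depends on the sample size. The exact exponent in Theorem 3(b) remains open.

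## Appendix A: Derivations and upper bounds

An *edge* $e$ is a pair of distinct bins $i,j$, given an arbitrary orientation, together with a state $k$ for which $c_{ij}^{(k)}>0$. The edges of all states form a connected multigraph on the bins. Put

$$w_e=c_{ij}^{(k)}/2,\qquad(\nabla y)_e=y_i^{(k)}-y_j^{(k)},\qquad\langle x,x'\rangle=\sum_ew_ex_ex'_e,$$

and let $\|\cdot\|$ be the associated norm. The matrix $\Delta_k$ is the graph Laplacian of state $k$ with weights $w_e$.

### A.1 The equations and their unique solution

Drop the index $k$. We use the duality in Appendix A.2 of Ref. [1]. For positive weights $\mu$, the minimum of $-\sum c_{ij}\ln p_{ij}$ over $\mu$-reversible transition matrices equals, up to a constant independent of $\mu$,

$$\max_{v>0}\Big[\sum_{i,j}c_{ij}\ln(\mu_iv_j+\mu_jv_i)-\sum_{i,j}c_{ij}\ln\mu_j-\sum_iv_i\Big].$$

Call this $\Psi(r)$ when $\mu_i=N_ie^{r_i}$. Because $c_{ii}>0$, the Hessian in $v$ is negative definite, and the maximizer is positive, unique and smooth in $r$.

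Put $y_i=\ln(\mu_i/v_i)$. Stationarity in $v$ reads $v_i=N_i-J_i$, which is the first equation in (2). Differentiating in $r_i$ gives $\partial\Psi/\partial r_i=J_i$.

Let $\tilde\Delta$ be the Laplacian with weights $\tilde w_e=w_e/\cosh^2((\nabla y)_e/2)$, and put $\tilde L=\operatorname{diag}(v)^{-1}\tilde\Delta$. Then

$$dJ=\tilde\Delta\,dy,\qquad dr=(I-\tilde L)\,dy.$$

With $q_{ij}=1/(1+e^{y_i-y_j})$, we have $\tilde w_{ij}=2c_{ij}q_{ij}q_{ji}$ and $v_i=\sum_j2c_{ij}q_{ij}$. The inequality $q_{ij}q_{ji}(f_i-f_j)^2\le q_{ij}f_i^2+q_{ji}f_j^2$ gives $\tilde\Delta\preceq\operatorname{diag}(v_i-c_{ii})$. Thus $\tilde L$ has spectrum in $[0,1)$, and

$$\Psi''(r)=\tilde\Delta(I-\tilde L)^{-1}\succeq\tilde\Delta.\tag{5}$$

The objective $\sum_k\Psi_k(u+\xi^{(k)})$ therefore has a positive definite Hessian modulo constants. It diverges as $\operatorname{osc}u\to\infty$, since some observed transition then has $p_{ij}\le\mu_j/\mu_i\to0$. It has a unique minimizer modulo constants, which is characterized by (2) and is smooth in $(c,\xi)$. At $r=0$ we have $y=0$ and $\Psi_k''=H_k$, which yields (3).

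### A.2 Proof of Proposition 1

If a flow is conserved at every vertex of a connected graph, the edges of a nontrivial cut cannot all carry positive flow in the same direction. Each part follows from this fact.

(a) Center the errors so that $|\xi_i^{(k)}|\le\varepsilon/2$. The WHAM equations say that, for some constants $b_k$, the flow

$$N_i^{(k)}\big(\exp(u_i+\xi_i^{(k)}-b_k)-1\big)$$

from bin $i$ to state $k$ is conserved at every bin and every state. Regard $u_i$ and $b_k$ as heights. An edge whose height difference exceeds $\varepsilon/2$ carries flow downhill.

If two consecutive sorted values of $u$, or of $b$, differed by more than $\varepsilon$, every edge crossing their midpoint would carry flow downhill. Hence $\operatorname{osc}u\le(n-1)\varepsilon$ and $\operatorname{osc}b\le(K-1)\varepsilon$. Conservation at bin $i$ also places $u_i$ within $\varepsilon/2$ of $[\min b,\max b]$, so $\operatorname{osc}u\le K\varepsilon$.

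(b) The conserved flow $c_{ij}^{(k)}\varphi(r_i^{(k)}-r_j^{(k)})$ is positive whenever $u_i-u_j>\varepsilon$. Consecutive sorted values of $u$ thus differ by at most $\varepsilon$.

(c) For WHAM, the perturbed histograms are exact for bias factors whose errors have oscillation at most $2\varepsilon$, so (a) applies. For the MSM, let $\tilde c,\tilde N$ be the perturbed counts and put $z_i=\tilde N_i/\hat\pi_i$. The likelihood equations [1] say that the flow $(\tilde c_{ji}z_i-\tilde c_{ij}z_j)/(z_i+z_j)$ is conserved. It is positive when $\ln(z_i/z_j)>2\varepsilon$. Hence $\operatorname{osc}\ln z\le2(n-1)\varepsilon$, and the row sums contribute at most a further $2\varepsilon$. ∎

### A.3 Upper bounds in Theorem 2

Sort the entries of $u$. List the $n-1$ consecutive gaps by size as $d_1\le\dots\le d_{n-1}$, and put $U_l=d_1+\dots+d_l$, with $U_0=0$.

Fix $l$ with $d:=d_{l+1}>0$. Write $u=u'+h$, where $u'$ retains the $l$ smallest gaps and $h$ retains the others. Then $\operatorname{osc}u'=U_l$, and

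$$h_i>h_j\quad\Longrightarrow\quad h_i-h_j\ge d\ \text{ and }\ u'_i\ge u'_j.\tag{6}$$

By connectedness, $\nabla h\ne0$.

**Part (a).** Let $u$ solve (3) with $\operatorname{osc}\xi^{(k)}\le1$, and put $z^{(k)}=(I-L_k)^{-1}(u'+\xi^{(k)})$. The Neumann series and (1) give

$$\operatorname{osc}\big(z^{(k)}-u'-\xi^{(k)}\big)\le(\rho-1)(U_l+1).$$

So $h_i>h_j$ implies $z_i^{(k)}-z_j^{(k)}\ge-B$, where $B=1+(\rho-1)(U_l+1)$. Multiplying (3) by $h$ and using $H_k\succeq\Delta_k$, we find

$$0\ge\|\nabla h\|^2+\langle\nabla h,\nabla z\rangle\ge(d-B)\sum_ew_e|(\nabla h)_e|.$$

Thus $d\le B$, which is $U_{l+1}\le\rho(U_l+1)$. This also holds when $d=0$. Iterating gives the bound on $\operatorname{osc}u=U_{n-1}$.

**Part (b).** First consider one state with $Y=\operatorname{osc}y\le1/6$. We have $|v_i/N_i-1|\le Y/2$ and $1-Y^2/4\le\tilde w_e/w_e\le1$. Each off-diagonal entry of $\tilde L$ is therefore that of $L$ times a factor within $Y$ of 1. It follows that

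$$\operatorname{osc}(\tilde Lf)\le(\tfrac12+Y)\operatorname{osc}f\le\tfrac23\operatorname{osc}f.$$

Consequently $\operatorname{osc}(dy-dr)\le(1+6Y)\operatorname{osc}dr$. Integrate along the segment from 0 to $r$. If $\operatorname{osc}r\le1/20$, then $Y$ stays below $1/6$, and

$$\operatorname{osc}y\le3\operatorname{osc}r,\qquad\operatorname{osc}(y-r)\le(1+18\operatorname{osc}r)\operatorname{osc}r,\qquad\|\nabla dy\|\le4\|\nabla dr\|.\tag{7}$$

The last inequality holds with constant 3 for the weights $\tilde w$, since $\tilde L$ has spectrum in $[0,2/3]$. Changing to $w$ costs less than a factor $4/3$.

Now let $u$ solve (2), and assume for the moment that $\operatorname{osc}u+\varepsilon\le1/20$. Put

$$\eta=U_l+\varepsilon,\qquad B=\varepsilon+\eta+18\eta^2\le2.9\eta.$$

For $0\le t\le1$, let $y_t$ correspond to $r_t=u'+\xi+th$. The estimates (7) apply along this segment. At $t=0$, they show that $h_i>h_j$ implies $y_{0,i}-y_{0,j}\ge-B$ in every state. At $t=1$, we have $\sum_kh\cdot J^{(k)}=0$. Integrating (5) gives

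$$0\ge\int_0^1\sum_{e:\,x_e>0}w_e\big[x_e^2(1-\theta_e)-Bx_e\big]\,dt,$$

where $x_e=|(\nabla h)_e|$ and $\theta_e=(\nabla y_t)_e^2/4\le1/4$.

Suppose that $d\ge B$. For $x\ge d$ and $\theta\le1/4$,

$$x^2(1-\theta)-Bx=\Big[x^2(\tfrac12-\theta)-\tfrac{dx}2\Big]+\Big[\tfrac{x^2}2+\tfrac{dx}2-Bx\Big]\ge-d^2\theta+\Big(1-\frac Bd\Big)\frac{x^2}2,$$

because the first bracket is nondecreasing for $x\ge d$.

On edges with $x_e>0$, we have $|(\nabla y_0)_e|\le3\eta\le3x_e$. By (7), the norm of $\nabla y_t$ restricted to these edges is at most $7\|\nabla h\|$. We conclude that $1-B/d\le25d^2$. Since $d\le1/20$, this gives $d\le16B/15$ and then $d-B\le25d^3\le12\eta^2$.

In all cases, therefore, $d\le\varepsilon+\eta+30\eta^2$. For $\tau_l=U_l+2\varepsilon$, this implies

$$\tau_{l+1}\le2\tau_l(1+15\tau_l),\qquad\tau_0=2\varepsilon.$$

If $\varepsilon\le2^{-n}/50$, induction gives $\tau_l\le2^{l+2}\varepsilon$, because the accumulated correction factor is at most $\exp(15\cdot2^{n+1}\varepsilon)<2$. Hence

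$$\operatorname{osc}u+2\varepsilon\le2^{n+1}\varepsilon\le1/25.$$

This is strictly stronger than the temporary assumption. Scaling $\xi$ continuously from zero therefore removes that assumption. ∎

### A.4 Smooth estimators

**Proof of Theorem 3(a).** Asymptotic correctness forces $dF$ to vanish on symmetric perturbations that preserve all row sums. On symmetric perturbations with fixed totals, we therefore have

$$dF=\sum_k\ell^{(k)}\cdot d\ln N^{(k)}$$

for unique zero-sum vectors $\ell^{(k)}$. Varying $\pi$, which can be done through the diagonal counts, shows that $\ell$ is a split. Bias errors produce the change $-\sum_k\ell^{(k)}\cdot\xi^{(k)}$, so the amplification is $A(\ell)$.

Apply the Markov chain central limit theorem to $f=D_k^{-1}\ell^{(k)}$. The $k$th term has variance

$$f\cdot D_k(I+P_k)(I-P_k)^{-1}f=\ell^{(k)}\cdot H_k^+\ell^{(k)},$$

with the inverse taken on centered functions. Time reversal preserves the law of the data and changes the sign of the antisymmetric part of $\hat c$. That part is thus uncorrelated with the symmetric part, and $F$ has variance at least $\sigma^2(\ell)$.

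Let $V$ solve $\sum_kH_kV=\mathbf 1_a-\mathbf 1_b$, and put $\ell_*^{(k)}=H_kV$. Expanding the square gives

$$\sigma^2(\ell)=R+\sigma^2(\ell-\ell_*),\qquad R=V_a-V_b.\tag{8}$$

So $\ell_*$ is the unique optimal split. By (3), it is the split of dTRAM.

The dTRAM equations [1] use only $\hat c+\hat c^{\mathsf T}$ and the column sums of $\hat c$. Symmetrizing a trajectory's counts changes these by $O(1/M)$. By the implicit function theorem, this has no effect on the normal limit, so dTRAM has variance exactly $R$. The same reasoning applies to the frozen estimator and its split. ∎

**Estimator (4).** Its error is exactly

$$\sum_k\hat\ell^{(k)}\cdot\big(\ln(\hat N^{(k)}/N^{(k)})-\xi^{(k)}\big).$$

The weights minimize a strictly convex function on a fixed compact convex set, so they are continuous in the counts. Thus (4) is a smooth estimator with variance $\min\{\sigma^2(\ell):A(\ell)\le\bar A\}$. Theorem 3(b) is therefore a statement about splits.

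**Flows.** Let $\operatorname{div}_k$ denote net outflow along the edges of state $k$. Define an operator on edge vectors, state by state, by

$$Tx=\nabla D_k^{-1}\operatorname{div}_k(wx).$$

It is self-adjoint for $\langle\cdot,\cdot\rangle$, and its nonzero eigenvalues are those of the $L_k$. Hence $0\preceq T\preceq\frac12I$. Moreover, $T_{ee'}=0$ unless the two edges share a bin, and $\sum_{e'}|T_{ee'}|\le1$.

A unit flow $wx$ from $a$ to $b$ defines the split $\ell^{(k)}=\operatorname{div}_k(wx)$, which satisfies

$$A(\ell)\le\sum_e|w_ex_e|,\qquad\sigma^2(\ell)\le\langle x,(I-T)x\rangle.\tag{9}$$

To see the second inequality, note that $H_k^+$ and $\Delta_k^+-D_k^{-1}$ have the same quadratic form on zero-sum vectors. Thomson's principle bounds the $\Delta_k^+$ terms by $\|x\|^2$, and the $D_k^{-1}$ terms sum to $\langle x,Tx\rangle$.

Also, $H_k\preceq D_k$. Applying Cauchy–Schwarz with $|\xi_i^{(k)}|\le1/2$ gives, for any family of zero-sum vectors,

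$$A(\ell)^2\le\tfrac14\,\sigma^2(\ell)\sum_{k,i}N_i^{(k)}.\tag{10}$$

**Proof of Theorem 3(c).** The frozen estimator has the split $\Delta_kV^0$, where $\sum_k\Delta_kV^0=\mathbf 1_a-\mathbf 1_b$. Put $x=\nabla V^0$, so that $V^0_a-V^0_b=\|x\|^2$. By Cauchy–Schwarz,

$$R\ge\frac{(V_a^0-V_b^0)^2}{\sum_kV^0\cdot H_kV^0}=\frac{\|x\|^4}{\langle x,(I-T)^{-1}x\rangle}.$$

Kantorovich's inequality, for an operator with spectrum in $[1/2,1]$, gives

$$\langle x,(I-T)x\rangle\,\langle x,(I-T)^{-1}x\rangle\le\tfrac98\|x\|^4.$$

Combining these with (9) proves the claim. ∎

### A.5 Upper bound in Theorem 3(b)

For $0<\delta\le1$, we construct a split with

$$\sigma^2(\ell)\le(1+\delta)R,\qquad A(\ell)\le9n(8/\delta)^{128}.$$

For $\delta<2^{-n}$, we use dTRAM instead, whose amplification is below $2^n$ by Appendix A.3.

The idea is that large currents in the optimal flow carry little energy, so their cycles can be removed cheaply. The energy estimate is an analogue of Meyers' higher integrability theorem [15]. Testing with a small power of a maximal function is borrowed from harmonic analysis and elliptic regularity [16].

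With $V$ as in (8), put

$$g=\nabla V,\qquad x=(I-T)^{-1}g,\qquad j=wx.$$

Then $j$ is a unit flow with split $\ell_*$. We have $\langle x,g\rangle=R$, $\|x\|^2\le2R$ and $\|g\|^2\le R$.

Let $s_e=|x_e|+|g_e|$, and ignore edges with $s_e=0$. Choose a closed interval $I_e$ of length $s_e$ containing the values of $V$ at both ends of $e$. Define a step function on the real line by

$$f=\sum_e|j_e|\,\mathbf 1_{I_e},\qquad\text{so that}\quad\int f\le4R.$$

Let $f^*$ be its uncentered Hardy–Littlewood maximal function. We use the standard bound $|\{\phi^*>\lambda\}|\le(2/\lambda)\int\phi$ for integrable $\phi\ge0$. For an interval $I$, let $\nu(I)$ be the supremum of the averages of $f$ over intervals containing $I$. Set $\alpha=1/128$ and $\omega_e=\nu(I_e)^\alpha$.

**Step 1: two estimates for intervals.** Suppose that $I$ and $I'$ intersect. Adjoining $I'$ to any interval containing $I$ shows that $\nu(I)\le(1+|I'|/|I|)\nu(I')$. Therefore

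$$|I|\big(\nu(I)^\alpha-\nu(I')^\alpha\big)\le\alpha|I'|\,\nu(I')^\alpha.\tag{11}$$

Next, an interval meeting $I$ either has length at least $|I|$, and hence average at most $2\nu(I)$, or lies in the concentric triple of $I$. Apply the maximal inequality to $f$ restricted to that triple. For $\lambda>2\nu(I)$, the fraction of $I$ on which $f^*>\lambda$ is then at most $6\nu(I)/\lambda$. Integrating over $\lambda$, and using $f^*\ge\nu(I)$ on $I$, gives

$$\nu(I)^\alpha\le\frac1{|I|}\int_I(f^*)^\alpha\le\frac{6^\alpha}{1-\alpha}\nu(I)^\alpha\le(1+3\alpha)\nu(I)^\alpha.\tag{12}$$

**Step 2: a weighted energy bound.** Let $\Theta$ be an antiderivative of $(f^*)^\alpha$. Since $j$ is a unit flow and $\nu([V_b,V_a])\le4$, estimate (12) gives

$$\sum_ej_e\,(\nabla\Theta(V))_e=\Theta(V_a)-\Theta(V_b)\le2R.$$

Apply (11) and (12) to the interval between the endpoint values of $e$, with $I'=I_e$. This yields

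$$\big|(\nabla\Theta(V))_e-g_e\omega_e\big|\le5\alpha s_e\omega_e,$$

which is also true when $g_e=0$. Write $\bar x=\sqrt\omega\,x$, $\bar g=\sqrt\omega\,g$ and $Z=\sum_ew_es_e^2\omega_e$. We have shown that

$$\langle\bar x,\bar g\rangle\le2R+5\alpha Z.\tag{13}$$

If two edges share a bin, their intervals intersect, so (11) gives

$$s_es_{e'}|\omega_e-\omega_{e'}|\le\alpha\big(s_e^2\omega_e+s_{e'}^2\omega_{e'}\big).$$

Use $g=(I-T)x$, the bound $|\omega_e-\sqrt{\omega_e\omega_{e'}}|\le|\omega_e-\omega_{e'}|$, and the symmetry and row sums of $T$. For $\bar z=\bar x$ or $\bar z=\bar g$, we obtain

$$\big|\langle\bar z,\bar g-(I-T)\bar x\rangle\big|\le\sum_{e,e'}w_e|T_{ee'}|\,s_es_{e'}|\omega_e-\omega_{e'}|\le2\alpha Z.$$

The choice $\bar z=\bar x$, together with (13), gives $\|\bar x\|^2\le4R+14\alpha Z$. The choice $\bar z=\bar g$ gives $\|\bar g\|^2\le\|\bar x\|^2+4\alpha Z$. Hence

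$$Z\le2\|\bar x\|^2+2\|\bar g\|^2\le16R+64\alpha Z.$$

It follows that $Z\le32R$ and

$$\sum_ew_ex_e^2\,\nu(I_e)^\alpha\le8R.\tag{14}$$

**Step 3: removing cycles.** Put $\lambda=2(8/\delta)^{128}$ and $\Omega=\{f^*>\lambda\}$, a bounded open set. Call an edge *heavy* if $I_e\subset\Omega$, and *light* otherwise.

Each component $W$ of $\Omega$ is a union of open intervals on which $f$ has average above $\lambda$. The maximal inequality for $f\mathbf 1_W$ shows that the average over $W$ is at least $\lambda/2$. Heavy edges thus have $\nu(I_e)\ge\lambda/2$, and (14) gives

$$\sum_{e\text{ heavy}}w_ex_e^2\le\delta R.$$

Cancel directed flow cycles made of heavy edges until none remains. This subtracts a circulation $wz$ supported on heavy edges, with $|z_e|\le|x_e|$. A circulation is orthogonal to $g=\nabla V$, so

$$\langle x-z,(I-T)(x-z)\rangle=R+\langle z,(I-T)z\rangle\le(1+\delta)R.$$

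By (9), the new split has the required variance.

**Step 4: the remaining current.** Group together bins whose values of $V$ lie in the same component of $\Omega$. Every other bin forms its own group. Heavy edges stay inside groups.

For $t\notin\Omega$,

$$\sum_{e:\,t\in I_e}|j_e|\le f(t-)+f(t+)\le2\lambda.$$

If a light edge touches the group of a component $W$, its interval contains an endpoint of $W$. If it touches a bin with $V_i\notin\Omega$, its interval contains $V_i$. The light edges touching any group therefore carry total current at most $4\lambda$.

Inside a group of $n'$ bins, the remaining heavy flow is acyclic and has total source at most $4\lambda+1$. It decomposes into paths with at most $n'-1$ edges. Summing over groups bounds the total absolute current by

$$\sum_{\text{groups}}\big[(n'-1)(4\lambda+1)+4\lambda\big]\le n(4\lambda+1)\le9n(8/\delta)^{128}.$$

Equation (9) completes the proof. ∎

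## Appendix B: Ladder models and lower bounds

### B.1 Construction

We prescribe a solution of (2) and then choose counts that produce it. The construction works for both the nonlinear and the linear pair $(\chi,\varphi)$.

Take bins $0,\dots,m$ and an even and an odd thermodynamic state. Call bin $t\ge1$ *inner* in the state with the parity of $t$, and *outer* in the other. Its prescribed values of $(y,r)$ are $(Y_t,r_t)$ where it is inner and $(Y'_t,r'_t)$ where it is outer. Bin 0 has count 1 and $y=Y_0=0$ in both states. We require

$$Y_t>\max(r_t,0),\qquad Y'_t<\min(r'_t,Y_{t-1}).$$

Choose $1>\Phi_1>\dots>\Phi_m>\Phi_{m+1}=0$ and define the row sums and symmetric off-diagonal counts by

$$\begin{aligned}\text{inner:}\quad&N_t=\frac{\Phi_t}{\chi(Y_t-r_t)},&c_{t0}&=\frac{\Phi_t-\Phi_{t+1}}{\varphi(Y_t)},\\ \text{outer:}\quad&N'_t=\frac{-\Phi_t}{\chi(Y'_t-r'_t)},&c_{t,t-1}&=\frac{\Phi_t}{\varphi(Y_{t-1}-Y'_t)}.\end{aligned}\tag{15}$$

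The diagonal counts fill up the rows. We check their positivity in each application.

These choices give $J_t=\Phi_t$ at inner bins and $J_t=-\Phi_t$ at outer bins, so (2) holds for $t\ge1$. The entries of $J$ sum to zero in each state. The two values of $J_0$ are therefore opposite, and have magnitude at most $\Phi_1$. In each state, define $r_0$ by $\chi(-r_0)=J_0$.

Now all of (2) holds. For any prescribed $u$, it is the dTRAM solution for the true bias factors $\gamma_i^{(k)}=N_i^{(k)}/\pi_i$ and the errors $\xi^{(k)}=r^{(k)}-u$. We always take $u_0=0$.

### B.2 Lower bounds in Theorem 2

Let $m=n-1$. Fix $0<p<\kappa$ and $\varepsilon'>0$. For small $s>0$, define recursively

$$u_t=r'_t=Y_{t-1}-s,\qquad Y'_t=u_t-s^2,\qquad r_t=u_t+\varepsilon',\qquad\Phi_t=s^{2t},$$

and let $Y_t$ solve

$$\chi(Y_t-r_t)=p\,\varphi(Y_t).\tag{16}$$

In the linear case, $Y_t=2r_t/(2-p)$. In the nonlinear case, $Y\mapsto Y+\ln(1-p\tanh(Y/2))$ is an increasing bijection of $[0,\infty)$. In both cases $Y_t>r_t>0$.

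Let $s\to0$ in (15). Inner bins jump to 0 with probability tending to $p$, and all other off-diagonal probabilities are $O(s)$. The diagonal counts are thus positive for small $s$. For the limiting matrices, $(I-P)f$ equals $p(f_t-f_0)$ at inner bins and zero elsewhere, so its oscillation is at most $p\operatorname{osc}f$. Hence (1) holds for small $s$.

The bias errors are $\varepsilon'$ at inner bins, zero at outer bins and $O(s^2)$ at bin 0. In the limit, $u_1=0$ and $u_{t+1}=Y_t$.

**Part (a).** Use the linear pair with $\varepsilon'=1$. The limiting recursion is $u_{t+1}=\frac2{2-p}(u_t+1)$. Letting $p\to\kappa$ gives $u_m\to\rho+\dots+\rho^{n-2}$.

**Part (c).** Use the nonlinear pair, with $\kappa=1$ and

$$\varepsilon'=-\ln(1-2^{2-n})<8\cdot2^{-n}.$$

Suppose that the limiting value of $u_m$ stayed bounded along a sequence $p\to1$. Since $u_t$ increases with $t$, a subsequence of the vectors $u$ would converge. At $p=1$, equation (16) becomes

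$$1-e^{-u_{t+1}}=2\big(1-e^{-u_t-\varepsilon'}\big).$$

This implies $1-e^{-u_m}\ge2^{n-2}(1-e^{-\varepsilon'})=1$, which is impossible. Choosing $p$ near 1, and then $s$ small, therefore makes the error arbitrarily large while $\operatorname{osc}\xi^{(k)}\le\varepsilon$.

For the statement about counts, multiply every count involving an inner bin by $e^{\varepsilon'}$. Adjust the other diagonal counts so that all row sums equal $N_i^{(k)}\exp\xi_i^{(k)}$. These diagonal adjustments are relatively $o(1)$, because the corresponding holding probabilities tend to 1.

The new matrices are exact equilibrium counts for $\pi$ and the supplied factors $\tilde\gamma$. They have the same limiting transition matrices, so they are admissible for small $s$. The original counts differ from them entrywise by factors in $[e^{-\varepsilon},e^\varepsilon]$. ∎

### B.3 Lower bound in Theorem 3(b)

Use the linear pair with

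$$u_t=r_t=r'_t=(9/8)^t,\qquad Y_t=\tfrac54u_t,\qquad Y'_t=\tfrac{26}{27}u_t,\qquad\Phi_t=32^{-t}$$

for $t\ge1$, except that $r'_1$ and $Y'_1$ are both lowered by $5/4$. Substitution in (15) gives exactly the system of Sec. III B. Bin 0 leaves with probability at most $3/8+8/175<1/2$, so both chains are lazy.

The only bias errors are $-5/4$ at outer bin 1 and at most $1/32$ in magnitude at bin 0. Their oscillation is below $4/3$. For the pair $(m,0)$, we obtain

$$A(\ell_*)\ge\tfrac34(9/8)^m.$$

The total count is below 3. Sending a unit flow along the edge from inner bin $m$ to 0 gives $R\le\frac54\,36^m$, by (9). Suppose that $\sigma^2(\ell)\le(1+\delta)R$ with $\delta\le36^{-m-1}$. Then (8) and (10) imply $A(\ell-\ell_*)\le\sqrt{\delta R}<1/4$, so

$$A(\ell)\ge\tfrac12(9/8)^m.\tag{17}$$

Now join $q=\lfloor(n-1)/m\rfloor\ge n/(4m)$ copies in series, identifying bin $m$ of each copy with bin 0 of the next. Give each copy its own two thermodynamic states.

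A split between the two ends restricts to a split in every copy. Both $\sigma^2$ and $A$ add over the copies, and the optimal variance is $qR$. If a split has variance at most $(1+\delta)qR$, the average of its $q$ restrictions has variance at most $(1+\delta)R$, by convexity. Applying (17) to this average, and using the convexity of $A$, gives

$$A^*(n,\delta)\ge\frac n{8m}(9/8)^m.$$

For $\delta\le36^{-2}$, take the largest $m\le n-1$ with $\delta\le36^{-m-1}$. Then $36^m\ge36^{-2}\min(1/\delta,2^n)$. Since $9/8>36^{1/31}$, the claimed bound follows.

For $\delta>36^{-2}$, take a path of $n-1$ lazy two-bin windows. The split between its ends is unique and has $A=n-1$. ∎

## References

1. H. Wu, A. S. J. S. Mey, E. Rosta and F. Noé, J. Chem. Phys. **141**, 214106 (2014); arXiv:1411.2875.
2. A. M. Ferrenberg and R. H. Swendsen, Phys. Rev. Lett. **63**, 1195 (1989); S. Kumar et al., J. Comput. Chem. **13**, 1011 (1992).
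3. H. Wu and F. Noé, *Optimal estimation of free energies and stationary densities from multiple biased simulations*, arXiv:1212.6711.
4. H. Wu, F. Paul, C. Wehmeyer and F. Noé, Proc. Natl. Acad. Sci. USA **113**, E3221 (2016).
5. L. S. Stelzl, A. Kells, E. Rosta and G. Hummer, J. Chem. Theory Comput. **13**, 6328 (2017).
6. S. Kieninger, L. Donati and B. G. Keller, *Dynamical reweighting methods for Markov models*, arXiv:1910.07894.
7. X. S. Li, B. Van Koten, A. R. Dinner and E. H. Thiede, *Understanding the sources of error in MBAR through asymptotic analysis*, arXiv:2203.01227.
8. G. Micaletto, *Finite-sample bounds for estimating normalizing constants by classification*, arXiv:2610.17403.
9. H. Lee, M. Santana-Gijzen and J. Weare, *Sampling with collective variables: Relative error analysis for umbrella sampling under general conditions*, arXiv:2610.18717.
10. C. A. O'Cinneide, Numer. Math. **65**, 109 (1993).
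11. E. Thiede, B. Van Koten and J. Weare, *Sharp entrywise perturbation bounds for Markov chains*, arXiv:1410.1431.
12. G. W. Stewart, Linear Algebra Appl. **112**, 189 (1989); A. Forsgren, SIAM J. Matrix Anal. Appl. **17**, 763 (1996).
13. D. L. Donoho, Ann. Statist. **22**, 238 (1994).
14. T. B. Armstrong and M. Kolesár, *Sensitivity analysis using approximate moment condition models*, arXiv:1808.07387.
15. N. G. Meyers, Ann. Scuola Norm. Sup. Pisa **17**, 189 (1963).
16. R. R. Coifman and R. Rochberg, Proc. Amer. Math. Soc. **79**, 249 (1980); J. L. Lewis, Comm. Partial Differential Equations **18**, 1515 (1993).
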